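# Thin Plate Splines with a Locally Varying Penalty Can Approximate Every Kernel Smoother

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which estimators can be obtained by letting the smoothing parameter of a spline vary over the domain. For thin plate splines of order $m$ on the unit cube in dimension $d\ge2$, with $2m>d$, the answer is every kernel smoother. Modulo the unpenalized polynomials, each continuous covariance function is a uniform limit of reproducing kernels of thin plate penalties with a scalar weight. For a Lipschitz covariance, accuracy $\varepsilon$ is reached by a two-valued weight whose contrast and resolution are polynomial in $1/\varepsilon$. The statement is false for $d=1$. It follows that, on polynomially separated designs and bounded sets of signals, weighted thin plate splines match the risk of every linear smoother that reproduces polynomials. It also follows that $C_p$, GCV and REML are inconsistent when optimized over weights of sufficiently large polynomial contrast and resolution.

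*Keywords:* Spatially Adaptive Smoothing, Thin Plate Spline, Reproducing Kernel, Equivalent Kernel, Simplex Spline, Homogenization.

*Running title:* Universality of Local Penalties.

# 1 Introduction

Consider the regression model
$$y_i=f_0(x_i)+e_i,\qquad i=1,\dots,n .$$
When the roughness of $f_0$ changes across the domain, it is natural to replace the smoothing parameter of a spline by a function $\lambda(x)$. The estimate then minimizes
$$\sum_{i=1}^n\big(y_i-g(x_i)\big)^2+\int\lambda(x)\,|\nabla^m g(x)|^2\,dx. \tag{1}$$
For one predictor, Abramovich & Steinberg (1996) and Pintore, Speckman & Holmes (2006) study this estimator. Ruppert & Carroll (2000) treat its penalized spline analogue. The Loco-Spline of Storlie, Bondell & Reich (2010) takes $\lambda$ from a pilot estimate of $f_0^{(m)}$. Related models for surfaces appear in Krivobokova, Crainiceanu & Kauermann (2008) and Yue & Speckman (2010).

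Storlie et al. show that the usual rate of convergence is preserved when $\lambda$ is of the right order and $\sup\lambda/\inf\lambda$ stays bounded. To escape the curse of dimensionality they impose an additive structure. They close by raising the treatment of interactions, and by asking for the equivalent kernel, so as to learn when a local penalty gives an advantage and how it should be tuned. For one predictor and a smooth $\lambda$, Wang, Du & Shen (2013) found that kernel: $\lambda$ acts as a local bandwidth. Kim & Huo (2014) proved asymptotic optimality of GCV for piecewise constant $\lambda$.

This work suggests that a scalar weight on an isotropic penalty can only widen or narrow a local average. This paper shows that, with two or more predictors, it can do everything that any kernel can do. Additive fits, SS-ANOVA fits with interactions, and kriging with any continuous covariance are all limits of (1), once polynomials of degree less than $m$ are left unpenalized. For Lipschitz kernels the cost in contrast and resolution is only polynomial. Thus the possible gain from a local penalty is as large as it could be, while the standard criteria for choosing $\lambda$ break down.

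The closest results come from the theory of composite materials. Marino & Spagnolo (1969) showed that oscillating scalar coefficients produce anisotropic ones. In three dimensions, Camar-Eddine & Seppecher (2002) identified the limits of first order energies with Dirichlet forms. Camar-Eddine & Seppecher (2003) proved that three-dimensional elastic composites approximate every nonnegative closed quadratic form that vanishes on rigid motions. Guevara Vasquez, Milton & Onofrei (2011) give a synthesis theorem for spring networks, including planar ones. We owe to these papers the idea of assembling a quadratic form from mechanisms with one degree of freedom. To our knowledge, no such closure theorem was known for plates or for higher order scalar energies. Ours holds already in the plane, gives uniform convergence of kernels, and is quantitative.

The proof uses three classical tools. These are approximation by ridge functions (Leshno, Lin, Pinkus & Schocken 1993), smoothing cofactors and their link with frameworks (Wang 1975, Whiteley 1996), and simplex splines (de Boor 1976, Micchelli 1980). The new step uses a small simplex spline to lock two ridge functions in a prescribed ratio.

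Section 2 defines the estimator. Section 3 states the main theorem, and Section 4 describes the construction. Section 5 gives the statistical consequences and Section 6 concludes.

# 2 Locally Weighted Thin Plate Splines

## 2.1 The Penalty

Let $\Omega=(0,1)^d$, and assume throughout that $2m>d$. Then functions in the Sobolev space $H^m(\Omega)$ are continuous on $\bar\Omega$, and $d\ge2$ implies $m\ge2$. A *weight* is a measurable function $\lambda$ bounded above and away from zero. Its *contrast* is $\sup\lambda/\inf\lambda$. Put
$$J_\lambda(g)=\int_\Omega\lambda\,|\nabla^mg|^2,\qquad |\nabla^mg|^2=\sum_{i_1,\dots,i_m}(\partial_{i_1}\cdots\partial_{i_m}g)^2 .$$
The null space of $J_\lambda$ is the space $\mathcal P$ of polynomials of degree less than $m$. Let $p=\dim\mathcal P$, and let $Q$ be the orthogonal projection of $L_2(\Omega)$ onto $\mathcal P^\perp$. Denote by $K_\lambda$ the reproducing kernel of $QH^m(\Omega)$ with squared norm $J_\lambda$.

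By a *kernel* we mean a continuous positive semidefinite function $K$ on $\bar\Omega\times\bar\Omega$. Its *centered* version $K^\circ$ is obtained by applying $Q$ in each argument.

## 2.2 The Kernel Form of the Estimate

Let $x_1,\dots,x_n\in\bar\Omega$ be distinct. Let $X$ be the $n\times p$ design matrix of a basis of $\mathcal P$, and assume that it has rank $p$. For a kernel $K$ with Gram matrix $\mathbf K$, define
$$\hat f_K=P_\beta+\sum_i\alpha_iK(\cdot,x_i),\qquad(\mathbf K+I)\alpha+X\beta=y,\qquad X'\alpha=0, \tag{2}$$
where $P_\beta\in\mathcal P$ has coefficients $\beta$. This is kernel ridge regression, or kriging, with a polynomial trend. Since $X'\alpha=0$, the kernels $K$ and $K^\circ$ give the same estimate.

The minimizer $\hat f_\lambda$ of (1) is (2) with $K=K_\lambda$ (Wahba 1990). If $Q_n$ projects $\mathbb R^n$ onto the orthogonal complement of the columns of $X$, its hat matrix is
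$$S_\lambda=I-Q_n(I+Q_n\mathbf K_\lambda Q_n)^{-1}Q_n. \tag{3}$$
It belongs to the set
$$\mathcal S=\{S:\ S=S',\ 0\le S\le I,\ SX=X\}.$$

# 3 Approximation Properties

All proofs are given in APPENDIX A. Call a weight *$N$-simple* if it takes two values, both in $[1/N,N]$, and is constant on the cubes of a regular grid with at most $N$ cubes per side.

**Theorem 1.** *Let $d\ge2$ and $2m>d$. There is a constant $C=C(m,d)$ with the following property. Let $0<\varepsilon\le1/2$, and let $K$ be a kernel whose supremum and Lipschitz constant are at most $1/\varepsilon$. Then some $\varepsilon^{-C}$-simple weight $\lambda$ satisfies*
$$\sup_{x,x'\in\bar\Omega}|K_\lambda(x,x')-K^\circ(x,x')|\le\varepsilon .$$
*It takes its smaller value on a set of volume at most $\varepsilon$. The same accuracy is attained by an infinitely differentiable weight with the same bounds.*

*Consequently, the uniform closure of $\{K_\lambda\}$ is the set of all centered kernels.*

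Neither the restriction on $d$ nor the polynomial growth of the contrast can be removed.

**Proposition 1.** *(a) If $d=1$, some centered kernel is not a uniform limit of kernels $K_\lambda$.*

*(b) In any dimension, let $\varphi\perp\mathcal P$ be continuous with unit $L_2$ norm. If $\varepsilon\le1/2$ and $|K_\lambda-\varphi\otimes\varphi|\le\varepsilon$ everywhere, then $\lambda$ has contrast at least $c/\varepsilon$, where $c>0$ does not depend on $\varepsilon$ or $\lambda$.*

The weight in Theorem 1 depends on neither the design nor the data.

**Corollary 1.** *Let $d\ge2$ and $2m>d$.*

*(a) For every kernel $K$ there are weights $\lambda_j$ such that $\hat f_{\lambda_j}\to\hat f_K$ uniformly on $\bar\Omega$, for every design as in Section 2.2 and every $y$.*

*(b) Let $J:L_2(\Omega)\to[0,\infty]$ be a lower semicontinuous quadratic functional that vanishes on $\mathcal P$. There are weights $\lambda_j$ such that, for every $y\in L_2$, the minimizer of $\|y-g\|_{L_2}^2+J_{\lambda_j}(g)$ converges in $L_2$ to the minimizer of $\|y-g\|_{L_2}^2+J(g)$.*

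Part (b) is convergence in the sense of Mosco (1994). For $m=d=2$ it identifies the closure of the set of bending energies of plates with scalar stiffness.

**Corollary 2.** *Let $d\ge2$ and $2m>d$. For every design as in Section 2.2, the closure of $\{S_\lambda\}$ is $\mathcal S$. Suppose further that $\varepsilon\le1/2$, $n\le1/\varepsilon$, and the design points are at least $\varepsilon$ apart. Then each $S\in\mathcal S$ is within $\varepsilon$ of some $S_\lambda$ in operator norm, with $\lambda$ an $\varepsilon^{-C}$-simple weight and $C=C(m,d)$.*

In this sense the equivalent kernel of (1) is arbitrary. Symmetry, shrinkage and reproduction of polynomials are the only constraints on it.

# 4 Construction of the Penalty

We describe the construction informally for $m=d=2$. Make $\lambda$ very large except on thin strips, where it is proportional to the width of the strip. The plate then consists of rigid pieces joined by hinges. It can fold along a strip at finite cost, but it cannot tear.

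A straight hinge across the square allows the ridge function $(\nu\cdot x-b)_+$. Sums of such functions approximate any continuous $\varphi$. However, two crossing hinges fold independently, whereas the kernel $\varphi\otimes\varphi$ requires all the folds to move together.

To couple two hinges, place a tiny pyramid at their crossing, with one of its six edges on each hinge. Put hinges on the other four edges, and make the two shared edges rigid. A fold can now pass along the first line only if the pyramid rises by just enough to cancel it on the shared edge. The pyramid then forces a fold along the second line. Its shape sets the ratio of the two folds, which can be any nonzero number. We call it a *gear*.

Gears placed along a spanning tree leave one degree of freedom, close to $\varphi$. Several such systems can be laid across one another without interacting, and this gives any kernel of finite rank. For general $m$ and $d$, a simplex spline replaces the pyramid.

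# 5 Statistical Consequences

In this section $d\ge2$, $2m>d$ and $n\ge p+2$. Fix $b\ge1$, and assume that the design points are at least $n^{-b}$ apart. Let $\mathcal L_n$ be the set of $n^C$-simple weights, where $C$ is sufficiently large in terms of $m$, $d$ and $b$. The errors are independent and identically distributed with mean zero and variance $\sigma^2\in(0,n^b]$.

## 5.1 Comparison with Linear Smoothers

For a matrix $B$ and a mean vector $f$, write $\operatorname{Risk}(B,f)=E\|By-f\|^2$.

**Corollary 3.** *(a) For every matrix $B$ with $BX=X$ there is a $\lambda\in\mathcal L_n$ such that*
$$\operatorname{Risk}(S_\lambda,f)\le\operatorname{Risk}(B,f)+1/n\qquad\text{whenever }\|f\|\le n^b.$$

*(b) For every $f$, the infimum over all weights is*
$$\inf_\lambda\operatorname{Risk}(S_\lambda,f)=\sigma^2\Big(p+\frac{\|Q_nf\|^2}{\|Q_nf\|^2+\sigma^2}\Big)<(p+1)\sigma^2 .$$

For example, fix $\sigma$ and an integer $q\ge1$. Let $B$ be least squares on $\mathcal P$ together with additive piecewise polynomials of degree less than $q$, using $\lceil n^{1/(2q+1)}\rceil$ equal bins per coordinate. By (a), a nonrandom weight gives mean squared error $O(n^{-2q/(2q+1)})$ at the design points. This holds uniformly over additive functions whose components have derivatives up to order $q$ bounded by one. The exponent involves neither $d$ nor $m$, although the penalty has no additive structure.

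By (b), the ideal weight has parametric risk for every regression function, so no estimator can mimic it uniformly. Devroye & Lugosi (2000) proved an impossibility result of this kind for variable bandwidth density estimates.

## 5.2 Choosing the Weight from the Data

For $\tau>0$, consider the criteria
$$\|y-Sy\|^2+\tau\operatorname{tr}S,\qquad y'(I-S)y-\tau\log{\det}_+(I-S),\qquad\frac{\|y-Sy\|^2}{\{\operatorname{tr}(I-S)\}^2}, \tag{4}$$
where $\det_+$ is the determinant on the range of $Q_n$. The first is $C_p$ when $\tau=2\sigma^2$. The second is REML when $\tau=\sigma^2$. The third is GCV.

**Corollary 4.** *Suppose that $\tau$ and $\|Q_ny\|^2$ lie in $[n^{-b},n^b]$; $\tau$ may depend on $y$. Let $\hat\lambda$ be any weight at which one of the criteria (4) is at most its minimum over $\mathcal L_n$ plus $n^{-C}$. Then, for some $a\in[0,1]$,*
$$\big\|S_{\hat\lambda}y-(I-Q_n)y-aQ_ny\big\|\le1/n .$$
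*In particular, let $b>1$, let the error law be fixed, and suppose that $\|Q_nf\|^2/n\to v\in(0,\infty)$. Then*
$$\frac1n\|S_{\hat\lambda}y-f\|^2\ge\frac{v\sigma^2}{v+\sigma^2}-o_p(1).$$

The selected fit is essentially a mixture of the raw data and the polynomial fit. Raising the charge $\tau$ for complexity changes the proportions but does not produce any smoothing.

# 6 Conclusions & Further Work

With two or more predictors, a scalar local penalty can approximate any kernel, at polynomial cost when the kernel is Lipschitz. Restrictions on $\lambda$, such as the bounded contrast of Storlie et al. (2010) or a low-dimensional model for $\log\lambda$, therefore determine what kind of estimator one has. Criteria such as (4) cannot take their place.

Our exponent $C$ is large and has not been optimized. The results concern the class of weights as a whole, and they do not describe the particular weights produced by a pilot estimate. It would be useful to find the smallest contrast and resolution at which the criteria (4) fail, and to determine the closure when $\lambda$ is bounded on one side only.

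# APPENDIX A: Proofs

## A.1 Conventions

Constants $C$ depend only on $m$ and $d$. The letter $A$ denotes a quantity bounded by $\varepsilon^{-C}$, and it may change at each occurrence. A parameter of size $1/A$ is chosen small in terms of the earlier ones, and only boundedly many such choices are made. The strip width $\delta$ is chosen last, and no $A$ depends on it. It suffices to prove Theorem 1 with error $C\varepsilon$, since $\varepsilon$ can be replaced by $\varepsilon/C$.

We use the Bramble–Hilbert lemma in the following form (Brenner & Scott 2008, Chapter 4). Let $G$ be convex with diameter $h$, and let it contain a ball of radius $r$. For $u\in H^m(G)$ there is a $P\in\mathcal P$ such that
$$h^{d/2}\sup_G|u-P|+\sum_{j<m}h^j\|\nabla^j(u-P)\|_{L_2(G)}\le C(h/r)^C\,h^m\|\nabla^mu\|_{L_2(G)}. \tag{A.1}$$

A finite family of hyperplanes divides $\Omega$ into convex *cells*. Their faces of dimension $d-1$ in $\Omega$ are *walls*, and those of dimension $d-2$ are *joints*. The family is *tame* if each hyperplane has an equation with integer coefficients bounded by $A$.

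A tame family has at most $A$ faces, and its nonzero angles are at least $1/A$. Each face contains a point at distance at least $1/A$ from $\partial\Omega$ and from every hyperplane not containing that face. To see this, apply Cramer's rule to the barycenter of a maximal affinely independent set of its vertices.

Write each hyperplane as $\{\ell=0\}$, with $\ell$ affine and $\nu=\nabla\ell$ a unit vector. Suppose that $g\in C^{m-2}$ agrees on each cell with an element of $\mathcal P$. On crossing a wall $w$ towards $\ell>0$, its polynomial jumps by $c_w\ell^{m-1}/(m-1)!$ for some number $c_w$. We call $c_w$ the *crease*. As a distribution, $\nabla^mg$ is $c_w\nu^{\otimes m}$ times surface measure on each wall. Define
$$E(g)=\sum_wc_w^2|w| .$$
The ridge function $\ell_+^{m-1}/(m-1)!$ has crease one on $\{\ell=0\}$.

## A.2 Gears

Let $V$ be a set of $m+d$ points, no $d+1$ of which lie on a hyperplane. A *facet* is the convex hull of $d$ of them, and a *ridge* is the convex hull of $d-1$. Each ridge lies in $m+1$ facets. Fix two facets $F$ and $F'$ that share a ridge. Let $\ell$ and $\ell'$ vanish on $F$ and $F'$ respectively, each being positive at the remaining vertex of the other facet.

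**Lemma 1.** *Let $m,d\ge2$. For each choice of sign there are a rational set $V$ and a piecewise polynomial $M\in C^{m-2}(\mathbb R^d)$ of degree less than $m$ such that:*

*(i) a flat of codimension two that lies in three of the facet hyperplanes is spanned by a ridge;*

*(ii) $M$ vanishes outside the convex hull of $V$, has a nonzero constant crease on each facet, and has no other creases;*

*(iii) the ratio of the creases on $F$ and $F'$ has the chosen sign.*

*Proof.* (i) Linear dependence of the equations of three given facets is an algebraic condition on $V$. Choose $V$ so that it satisfies only those conditions that hold identically. This excludes a proper algebraic set.

Suppose that the hyperplanes of $F_1,F_2,F_3$ contain a common flat $L$ of codimension two. The vertices of $F_1$ cannot all lie in $L$, so one of them, $q$, belongs to neither $F_2$ nor $F_3$. Moving $q$ slightly leaves $L$ fixed, and $L$ remains in the hyperplane of $F_1$. Hence $L$ is spanned by the other $d-1$ vertices of $F_1$.

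(ii) For a facet $G$ with vertices $q_1,\dots,q_d$, put $D_G(x)=\det(q_2-q_1,\dots,q_d-q_1,x-q_1)$. On crossing $G$ towards $D_G>0$, prescribe the jump
$$D_G(x)^{m-1}\Big/\prod_{q\in V\setminus G}D_G(q). \tag{A.2}$$
Prescribe no jump elsewhere. The product has $m$ factors, so this rule does not depend on the order of the vertices.

We check that the jumps sum to zero around every joint. Away from the ridges they cancel in pairs. At a ridge, project along the ridge onto a plane. Up to a constant factor, the sum is
$$\sum_q\det(q,x)^{m-1}\Big/\prod_{q'\ne q}\det(q,q'),$$
where $q$ and $q'$ run over the $m+1$ projected vertices outside the ridge. Choose coordinates in which these have finite slopes $t_q$. The sum is then a constant multiple of the $m$th divided difference of $t\mapsto(x_2-tx_1)^{m-1}$ at the $t_q$, which is zero.

Every closed path of cells in $\mathbb R^d$ is generated by paths around joints. The jumps therefore define a piecewise polynomial, which is $C^{m-2}$ by (A.2). The exterior of the convex hull of $V$ is connected, so we may take $M=0$ there.

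(iii) By (A.2), the ratio has the sign of $\prod\ell(q)\ell'(q)$, taken over the $m-1\ge1$ vertices outside $F\cup F'$. Each sign occurs on an open set of configurations, and such a set contains a rational $V$ satisfying (i). $\square$

We fix one configuration for each sign. A *gear* is a nonzero multiple of an invertible affine image of one of these two functions.

## A.3 Assembling the Kernel

**Lemma 2.** *Under the assumptions of Theorem 1, there are a number $s\in[\varepsilon^{-4},A]$, hyperplanes $H_i=\{\ell_i=0\}$ meeting $\Omega$, and numbers $c_i$ with $1/A\le|c_i|\le A$, such that the following hold.*

*(i) Any $d+1$ or fewer of the $H_i$ have linearly independent equations. The indices are partitioned into the vertex sets $I_1,\dots,I_k$ of $k$ trees.*

*(ii) Each tree edge $e=\{i,j\}$ has a gear $M_e$ with distinguished facets $F_e\subset H_i$ and $F_e'\subset H_j$. Its creases on these facets are $c_i$ and $c_j$, and all its creases are bounded by $A$. Its support lies in an open ball $B_e$ with $\bar B_e\subset\Omega$. This ball is at distance at least $1/A$ from the other balls and from all $H_h$ with $h\ne i,j$.*

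*(iii) The $H_i$ and the facet hyperplanes of all the gears form a tame family.*

*(iv) The functions*
$$g_l=\sum_{i\in I_l}\frac{c_i(\ell_i)_+^{m-1}}{(m-1)!}-\sum_{e\subset I_l}M_e$$
*satisfy $1/A\le E(g_l)\le A$ and*
$$\sup|K^*-K^\circ|\le C\varepsilon,\qquad\text{where}\quad K^*=\sum_{l=1}^k\frac{Qg_l\otimes Qg_l}{sE(g_l)} . \tag{A.3}$$

*Proof. Step 1: finite rank.* Interpolate $K$ multilinearly on a grid of mesh about $\varepsilon^2$, and factor the matrix of nodal values. This gives $|K-\sum\varphi\otimes\varphi|\le C\varepsilon$. The sum has at most $A$ terms, and each $\varphi$ has supremum and Lipschitz constant at most $A$.

*Step 2: ridge functions.* Extend each $\varphi$ evenly and periodically, and replace it by a Fejér mean of degree $A$. Each sinusoid in this mean is a function of one variable $\nu\cdot x$. Apply Taylor's formula of order $m$ with integral remainder, and then the midpoint rule.

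To any prescribed accuracy $1/A$, this writes $\varphi$ as an element of $\mathcal P$ plus a combination of at most $A$ ridge functions, with coefficients bounded by $A$. Each hyperplane passes through a point $\xi$ at distance at least $1/A$ from $\partial\Omega$.

For each of these hyperplanes, choose $j$ with $|\nu_j|\le1/\sqrt2$ and add the hyperplane $\{x_j=\xi_j\}$. Also add the $d$ hyperplanes $\{x_j=1/2\}$. Repetitions are allowed for now. The resulting list is connected by a tree whose adjacent members meet at an angle of at least $45^\circ$, at a point at distance at least $1/A$ from $\partial\Omega$. Give the new hyperplanes coefficients of size $1/A$, and raise any smaller coefficient to that size.

*Step 3: copies.* For each $\varphi$ put $E_\varphi=\sum c_i^2|H_i\cap\Omega|$, which lies in $[1/A,A]$. Choose $s$ large, and take $\lceil sE_\varphi\rceil$ copies of its list. These copies are the trees. Their total contribution to (A.3), before the small changes below, is
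$$\frac{\lceil sE_\varphi\rceil}{sE_\varphi}\,Q\varphi\otimes Q\varphi .$$
This is within $A/s$ of $Q\varphi\otimes Q\varphi$.

Now perturb the hyperplanes one at a time, by at most $1/A$, to obtain (i). Each new equation has to avoid at most $A$ proper linear subspaces. A grid with more points per side than there are subspaces is not covered by them. The equations can therefore be given integer coefficients bounded by $A$.

A perturbation of size $\theta$ changes a ridge function by at most $C\theta$. It changes $|H_i\cap\Omega|$ by at most $A\theta$, because $H_i$ passes at distance at least $1/A$ from $\partial\Omega$ at some point of $\Omega$. The tree crossings remain in $\Omega$.

*Step 4: gears.* For $e=\{i,j\}$, choose a rational point $\xi_e\in H_i\cap H_j\cap\Omega$ with denominators bounded by $A$ that lies on no other $H_h$. This is possible by (i) and the same grid argument. These points are separated by $1/A$ from each other, from $\partial\Omega$ and from the other hyperplanes.

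Express the base configuration of the required sign in rational affine coordinates. Take the first two to be positive multiples of $\ell$ and $\ell'$, and put the origin on the common ridge. Let $\tilde\ell_i$ and $\tilde\ell_j$ be positive multiples of $\ell_i$ and $\ell_j$ with integer coefficients. Let $\pi$ select $d-2$ coordinates that complete them to a coordinate system. Take $M_e$ to be a multiple of
$$\rho^{m-1}M\Big(\rho^{-1}\big(\tilde\ell_i(x),\ t\,\tilde\ell_j(x),\ \pi(x-\xi_e)\big)\Big),\qquad t,\rho>0 .$$
The ratio of the two distinguished creases is proportional to $t^{m-1}$ and does not depend on $\rho$. A rational $t$ with numerator and denominator bounded by $A$ gives the ratio $c_j/c_i$ to any prescribed relative accuracy $1/A$. Moving outwards from the root of each tree, adjust the $c_i$ so that all ratios are exact. The total relative adjustment is at most $1/A$.

Finally take $\rho$ to be the reciprocal of a large integer bounded by $A$. The gear lies within $A\rho$ of $\xi_e$, and $|M_e|\le A\rho^{m-1}$. It changes $E$ by at most $A\rho^{d-1}$. Since $m,d\ge2$, all these quantities can be made small, and (ii)–(iv) follow. $\square$

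From now on, cells, walls and joints refer to the family in (iii). Let $\Gamma\subset\mathbb R^d$ be the union of the supports of the $\nabla^mg_l$. The creases of $g_l$ cancel on $F_e$ and $F_e'$, so the walls in these facets are not in $\Gamma$. Different $g_l$ have their creases on different walls.

Call $g=P+\sum a_lg_l$, with $P\in\mathcal P$, a *mechanism*. It satisfies $E(g)=\sum a_l^2E(g_l)$. The next lemma says that there are no other ways of folding along $\Gamma$, even approximately.

**Lemma 3.** *Assign a polynomial $P_U\in\mathcal P$ to each cell $U$, and a number $c_w$ to each wall, with $c_w=0$ for walls not in $\Gamma$. Suppose that the jump across each $w$ differs from $c_w\ell^{m-1}/(m-1)!$ by a polynomial with coefficients at most $\theta$. Then there is a mechanism whose polynomials and creases are within $A\theta$ of the $P_U$ and the $c_w$.*

*Proof.* Write $\approx$ for equality up to $A\theta$. The jumps along a closed path of cells sum to zero. Around a joint this gives
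$$\sum_a\pm(c_a^+-c_a^-)\,\ell_a^{m-1}\approx0, \tag{A.4}$$
where $c_a^\pm$ belong to the two walls in the $a$th hyperplane through the joint. By the Vandermonde determinant and the lower bound on angles, any $m$ of these powers are linearly independent, with condition number at most $A$. This yields two rules.

* (R1) If at most two hyperplanes carry nonzero $c_w$ at the joint, then $c_a^+\approx c_a^-$ on each.
* (R2) If the nonzero $c_w$ at the joint lie on $m+1$ walls in distinct hyperplanes, and one of them is $\approx0$, then all are $\approx0$.

Let $H_i^\circ$ be $H_i\cap\Omega$ with the distinguished facets removed. Rule (R1) applies at every joint in $H_i^\circ$. Outside the balls this follows from Lemma 2(i). Inside $B_e$ it follows from Lemma 1(i), unless the joint lies in the span of a ridge. In that case it lies outside the ridge itself, so only the two hyperplanes of $e$ can carry creases there.

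The errors add along paths, so $c_w$ is approximately constant on each component of $H_i^\circ$. For $d\ge3$ there is only one component. For $d=2$, follow the circle $\partial B_e$. It meets $\Gamma$ only in the two lines of $e$, so (A.4) equates the values on the two sides of the removed facet. Hence $c_w\approx a_i$ on $H_i^\circ$ for some number $a_i$.

Subtract $\sum a_i(\ell_i)_+^{m-1}/(m-1)!$. The creases on $H_i^\circ$ become $\approx0$, and we absorb them into the errors. The creases on $F_e$ and $F_e'$ become $-a_i$ and $-a_j$. By Lemma 1(i) and (R1), the crease is approximately constant on every facet of the gear.

Now add $(a_i/c_i)M_e$, which cancels the crease on $F_e$. Any two facets are joined by a chain of bounded length in which neighbors share a ridge. By (R2), all creases of this gear are then $\approx0$. On $F_e'$ this says that
$$a_j/c_j\approx a_i/c_i .$$
Summing along each tree shows that $a_i/c_i$ is approximately constant on $I_l$. Subtracting the corresponding combination of the $g_l$ from the original assignment leaves all jumps $\approx0$. The cells are connected through walls, so what remains is within $A\theta$ of a single polynomial. $\square$

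## A.4 From Hinges to Weights

Let $N_\delta$ be the open $\delta$-neighborhood of $\Gamma$, and put $\delta'=(1+\varepsilon^4)\delta$. Let $\lambda$ be any weight such that
$$\lambda=2s\delta\ \text{ on }N_\delta,\qquad\lambda=\delta^{-2}\ \text{ off }N_{\delta'},\qquad 2s\delta\le\lambda\le\delta^{-2}\ \text{ everywhere}. \tag{A.5}$$
Define
$$\mathcal B=\{u\in QH^m:J_\lambda(u)\le1\},\qquad\mathcal E=\{Qg:\ g\text{ a mechanism},\ sE(g)\le1\}.$$
These are the unit balls of the Hilbert spaces with kernels $K_\lambda$ and $K^*$. By (A.3), the elements of $\mathcal E$ are bounded by $C\varepsilon^{-1/2}$.

**Lemma 4.** *If $\delta=\varepsilon^C$ with $C$ large, the Hausdorff distance between $\mathcal B$ and $\mathcal E$ in the supremum norm is at most $C\varepsilon^2$.*

*Proof. Step 1: $\mathcal E$ is close to $\mathcal B$.* Mollify a uniform density to obtain a smooth even density $\psi$, supported in $(-1,1)$, with $2\int\psi^2\le1+\varepsilon^4$. Its derivatives up to any fixed order are bounded by $A$.

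The function $\xi\mapsto\hat\psi(\sqrt{\xi\cdot\xi})$ is entire on $\mathbb C^d$. It is bounded by $e^{|\operatorname{Im}\xi|}$ and decreases rapidly on $\mathbb R^d$. By the Paley–Wiener theorem it is the Fourier transform of a smooth function $\eta$ supported in the unit ball. Every one-dimensional marginal of $\eta$ equals $\psi$, and $|\eta|\le A$.

Let $g=\sum a_lg_l$ with $sE(g)\le1$, so that $|a_l|\le A$. Put $u=g*\eta_\delta$, where $\eta_\delta=\delta^{-d}\eta(\cdot/\delta)$. Then $|u-g|\le A\delta$ on $\Omega$, and $\nabla^mu$ vanishes off $N_\delta$.

The points within $A\delta$ of two of the hyperplanes, counting the faces of the cube, have volume at most $A\delta^2$. There $|\nabla^mu|\le A/\delta$. At every other point of $N_\delta\cap\Omega$,
$$\nabla^mu=c_w\,\nu^{\otimes m}\,\psi(\ell/\delta)/\delta$$
for a single wall $w$. Therefore
$$J_\lambda(u)\le2sE(g)\int\psi^2+A\delta\le1+\varepsilon^4+A\delta .$$
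Rescaling $Qu$ gives an element of $\mathcal B$ within $C\varepsilon^2$ of $Qg$.

*Step 2: an element of $\mathcal B$ determines a mechanism.* Let $u\in\mathcal B$. Then
$$\int_\Omega|\nabla^mu|^2\le\frac1{2s\delta},\qquad\int_{\Omega\setminus N_{\delta'}}|\nabla^mu|^2\le\delta^2. \tag{A.6}$$
For a cell $U$, let $U'$ consist of its points at distance more than $\delta'$ from all the hyperplanes. This set is convex and contains a ball of radius $1/A$. By (A.1), there is a $P_U\in\mathcal P$ such that $u-P_U$ is at most $A\delta$ in both $H^m(U')$ and the supremum norm on $U'$.

The derivatives of $u-P_U$ of order less than $m$ are also at most $A\delta$ in $L_2(\partial U')$. This trace bound follows from the divergence theorem applied to $(x-x_0)v^2$, where $x_0$ is the center of the ball and $v$ is such a derivative.

Let the wall $w$ separate the cells $U_-$ and $U_+$. Remove from $w$ the points within a suitable distance $A\delta$ of its boundary, leaving $w'$ with $|w\setminus w'|\le A\delta$. The prisms
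$$Z_w=\{x+t\nu:\ x\in w',\ |t|<\delta'\}$$
are then disjoint. Each is at distance more than $\delta'$ from the other hyperplanes, and its two ends lie in $\partial U'_-$ and $\partial U'_+$.

Integrate the derivatives of $u-P_{U_-}$ across $Z_w$ in the direction $\nu$. By Cauchy–Schwarz and (A.6), those of order $m-1$ are at most $A$ in $L_2$ on every slice parallel to $w'$. Hence those of order at most $m-2$ are at most $A\delta$ on every slice.

Apply this at the far end of the prism, which contains a $(d-1)$-dimensional ball of radius $1/A$. It follows that $P_{U_+}-P_{U_-}$ differs from $c_w\ell^{m-1}/(m-1)!$ by a polynomial with coefficients at most $A\delta$, where $c_w=\partial_\nu^{m-1}(P_{U_+}-P_{U_-})$. The same integration, applied to $\partial_\nu^{m-1}u$, gives
$$|c_w|\,|w'|^{1/2}\le(2\delta')^{1/2}\|\nabla^mu\|_{L_2(Z_w)}+A\delta. \tag{A.7}$$
If $w$ is not in $\Gamma$, then $Z_w$ misses $N_{\delta'}$. In that case $|c_w|\le A\delta$, and we replace $c_w$ by zero. Squaring and summing (A.7) gives $s\sum c_w^2|w|\le1+\varepsilon^4+A\delta$. Lemma 3 now provides a mechanism $g$ with
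$$sE(g)\le1+\varepsilon^4+A\delta,\qquad|u-g|\le A\delta\ \text{ on every }U'. \tag{A.8}$$

*Step 3: the approximation is uniform.* Fix $x\in\Omega$. By Lemma 2(i)–(iii), there is a radius $r=1/A$ such that $\Gamma\cap B(x,2r)$ lies in at most $\binom{m+d}{d}$ of the hyperplanes. Call these the *near* hyperplanes.

Put $D=B(x,R\delta)\cap\Omega$. A comparison of volumes shows that, for a constant $R=R(m,d)$, the set $D$ contains a ball $B'$ of radius $\delta$ at distance more than $\delta'$ from the near hyperplanes. Let $G$ consist of the points of $B(x,r)\cap\Omega$ that lie on the same sides of the near hyperplanes as $B'$, at distance more than $\delta'$ from them. The set $G$ is convex, contains $B'$ and misses $N_{\delta'}$. On it, $g$ equals a single polynomial $P$.

We claim that $G$ contains a ball of radius $1/A$ lying in some $U'$. The convex region of $\Omega$ cut out by the near hyperplanes and containing $B'$ is a union of cells, so it contains a ball of radius $1/A$. Contract this ball towards the center of $B'$ until it lies in $B(x,r)$. A further comparison of volumes gives a smaller ball inside it that avoids all the hyperplanes by $1/A$. This proves the claim.

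By (A.1) and (A.6), $u$ is within $A\delta$ of a polynomial on $G$. By (A.8), that polynomial is within $A\delta$ of $P$ on the ball just found, and hence on $G$. Thus $|u-P|\le A\delta$ on $B'$.

Now apply (A.1) on $D$, where the ratio of diameter to inner radius is at most $2R$. We obtain
$$|u(x)-P(x)|\le C\sup_{B'}|u-P|+C\delta^{m-d/2}\|\nabla^mu\|_{L_2(D)}\le A\delta+C\delta^{m-(d+1)/2}s^{-1/2}.$$
The last term is at most $C\varepsilon^2$, because $2m\ge d+1$ and $s\ge\varepsilon^{-4}$. Also $|g(x)-P(x)|\le A\delta$, because $g-P$ has Lipschitz constant at most $A$ and vanishes on $B'$.

Hence $\sup|u-g|\le C\varepsilon^2$. The projection $Q$ is bounded in the supremum norm and fixes $u$. Rescaling $Qg$ according to (A.8) gives an element of $\mathcal E$ within $C\varepsilon^2$ of $u$. $\square$

*Proof of Theorem 1.* For a signed measure $\mu$ on $\bar\Omega$,
$$\Big(\iint K_\lambda\,d\mu\,d\mu\Big)^{1/2}=\sup_{u\in\mathcal B}\int u\,d\mu ,$$
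and the same holds for $K^*$ and $\mathcal E$. If $\mu$ has total variation at most one, Lemma 4 shows that the two quadratic forms differ by at most $C\varepsilon^2(\varepsilon^{-1/2}+\varepsilon^2)\le C\varepsilon$. Take $\mu$ to be half the sum and half the difference of the point masses at $x$ and $x'$. Polarization gives $|K_\lambda-K^*|\le C\varepsilon$, and (A.3) gives $|K_\lambda-K^\circ|\le C\varepsilon$.

Choose a grid of mesh about $\varepsilon^4\delta/(2\sqrt d)$. Set $\lambda=2s\delta$ on the grid cubes that meet $N_\delta$, and $\lambda=\delta^{-2}$ elsewhere. This weight satisfies (A.5) and is $\varepsilon^{-C}$-simple. Its smaller value is taken on a set of volume at most $A\delta\le\varepsilon$. Condition (A.5) also admits smooth weights.

Finally, every kernel is a uniform limit of its multilinear interpolants, which are Lipschitz kernels. Conversely, a uniform limit of centered kernels is a centered kernel. $\square$

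## A.5 The Remaining Results

*Proof of Proposition 1.* Regard the kernels as integral operators.

(a) Let $r_1,r_2\perp\mathcal P$ be nonzero continuous functions supported in disjoint intervals. The function $u=K_\lambda r_1$ satisfies
$$\lambda(t)\,u^{(m)}(t)=\int r_1(x)\frac{(x-t)_+^{m-1}}{(m-1)!}\,dx .$$
The right side vanishes outside the first interval. So $u$ agrees with an element of $\mathcal P$ on the second, and $\langle r_2,K_\lambda r_1\rangle=0$. This identity passes to uniform limits, and it fails for $(r_1+r_2)\otimes(r_1+r_2)$.

(b) Let $K_1$ correspond to $\lambda\equiv1$. Then $K_1/\sup\lambda\le K_\lambda\le K_1/\inf\lambda$. Take a unit vector $\varphi'$ orthogonal to $\mathcal P$ and to $\varphi$. We have $\langle\varphi,K_\lambda\varphi\rangle\ge1/2$ and $\langle\varphi',K_\lambda\varphi'\rangle\le\varepsilon$. The contrast is therefore at least $\langle\varphi',K_1\varphi'\rangle/(2\varepsilon\langle\varphi,K_1\varphi\rangle)$. $\square$

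*Proof of Corollary 1.* (a) Take $K_{\lambda_j}\to K^\circ$ uniformly. The linear system in (2) is nonsingular, so its solution depends continuously on $\mathbf K$.

(b) The solution map $T$ of $J$ is self-adjoint, satisfies $0\le T\le I$, and fixes $\mathcal P$. The solution map of $J_\lambda$ is $I-Q(I+K_\lambda)^{-1}Q$. Let $\Pi_j$ project onto the polynomials of degree at most $j$ that are orthogonal to $\mathcal P$. The operators
$$T_j=I-Q+(1-1/j)\,\Pi_jT\,\Pi_j$$
converge strongly to $T$. Each has the form $I-Q(I+K)^{-1}Q$ for a centered polynomial kernel $K$. By Theorem 1, each is within $1/j$ in norm of the solution map of some $J_{\lambda_j}$. $\square$

*Proof of Corollary 2.* It suffices to prove the second statement, because its assumptions hold for small $\varepsilon$ and $\mathcal S$ is closed. On the range of $Q_n$, cap the eigenvalues of $S$ at $1-\varepsilon/2$. The resulting matrix has the form (3) with a positive semidefinite $\mathbf K$ of norm at most $2/\varepsilon$.

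Put $K=\sum\mathbf K_{ij}\,\chi_i\otimes\chi_j$, where $\chi_i(x)=(1-2|x-x_i|/\varepsilon)_+$. This kernel has Gram matrix $\mathbf K$, and its supremum and Lipschitz constant are at most $A$. Centering does not change $Q_n\mathbf KQ_n$. The map (3) is 1-Lipschitz in operator norm. Apply Theorem 1 with a power of $\varepsilon$ in place of $\varepsilon$. $\square$

*Proof of Corollary 3.* (a) We use the symmetrization argument of Cohen (1966). Put $D=\{(I-B)'(I-B)\}^{1/2}$ and $S=I-\min(D,I)$. Then $S\in\mathcal S$ and $\|(I-S)f\|\le\|Df\|=\|(I-B)f\|$. Since $\operatorname{tr}D\ge\operatorname{tr}(I-B)$, we also have
$$\operatorname{tr}S^2\le\operatorname{tr}(I-D)^2\le\operatorname{tr}BB'.$$
So $S$ has no larger risk than $B$ at any $f$. Approximate $S$ by Corollary 2, with $\varepsilon$ a large negative power of $n$.

(b) If $Q_nf=0$, the minimum over $\mathcal S$ is $p\sigma^2$. Otherwise put $z=Q_nf$ and $a=z'Sz/\|z\|^2$. Then
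$$\operatorname{Risk}(S,f)\ge(1-a)^2\|z\|^2+\sigma^2(p+a^2),$$
with equality at $S_a=I-Q_n+a\,zz'/\|z\|^2$. Minimize over $a$ and apply Corollary 2. $\square$

*Proof of Corollary 4.* Put $z=Q_ny$. For $S\in\mathcal S$, put $a=z'Sz/\|z\|^2$ and $h=Sz-az$, so that $Sy=(I-Q_n)y+az+h$. The first criterion is at least
$$(1-a)^2\|z\|^2+\tau(p+a)+\|h\|^2 .$$
For the second, let $s_j$ be the eigenvalues of $S$ on the range of $Q_n$. Let $\pi_j$ be the squared coordinates of $z/\|z\|$ in the corresponding eigenbasis. The function $-\log(1-t)$ is nonnegative and has second derivative at least one on $[0,1)$. Hence
$$-\sum_j\log(1-s_j)\ge-\sum_j\pi_j\log(1-s_j)\ge-\log(1-a)+\frac{\|h\|^2}{2\|z\|^2}.$$
The second criterion is thus at least $(1-a)\|z\|^2-\tau\log(1-a)+\tau\|h\|^2/(2\|z\|^2)$.

Both bounds are attained, with $h=0$, at $S_a=I-Q_n+a\,zz'/\|z\|^2$. In both cases the optimal $a$ satisfies $1-a\ge n^{-2b}/2$. The criteria therefore have Lipschitz constants polynomial in $n$ on a polynomially small neighborhood of the optimum. By Corollary 2, their minima over $\mathcal L_n$ exceed their minima over $\mathcal S$ by less than any prescribed negative power of $n$, once $C$ is large. The two lower bounds then give $\|h\|\le1/n$ at $\hat\lambda$.

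GCV vanishes at $S_a$ with $a=1$, where $\operatorname{tr}(I-S_a)\ge1$. Its value at $\hat\lambda$ is therefore at most $n^{-4}$ when $C$ is large. This gives $\|y-S_{\hat\lambda}y\|\le1/n$, which is the claim with $a=1$.

For the last statement, $\|z\|^2/n\to v+\sigma^2$ and $z'Q_nf/n\to v$ in probability. The squared distance from $Q_nf$ to the line spanned by $z$ is therefore $n\{v\sigma^2/(v+\sigma^2)+o_p(1)\}$. The vector $Q_nS_{\hat\lambda}y$ lies within $1/n$ of that line. $\square$
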